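# HIGH-RESOLUTION ODES WITH A MONOTONE TERM: EXACTLY OPTIMAL CONVERGENCE RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The general high-resolution model GM²-ODE describes many momentum methods for minimizing a smooth, strongly convex function $f$ with condition number $\kappa$. Its discrete convergence theorem gives at best the factor $1-1/\sqrt\kappa$ per gradient. We extend that theorem, for all of its convergent parameter choices, to inclusions $0\in\nabla f(x)+T(x)$ with an arbitrary maximal monotone operator $T$. We then introduce a relaxed operator step that improves the factor to $(1-1/\sqrt\kappa)^2$, which is optimal even when $T=0$. To our knowledge, this factor was previously available only for minimization problems. A Lipschitz part of $T$ can be evaluated explicitly without changing the factor, and a variant with varying coefficients attains the exact minimax bound for every number of gradients. Our relaxation parameter tends to $2/3$, and we show that any fixed value in $(2/3,1]$ can prevent convergence.

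## 1 INTRODUCTION

Momentum methods are usually analyzed through an energy: the objective acts as a potential, and friction dissipates it. Many problems, however, contain a force that has no potential. The coupling between the players of a convex-concave game is one example, and the operator of a variational inequality is another. Such a force can inject energy along a closed path, which is especially dangerous for the least damped methods.

The paper *Revisiting High-Resolution ODEs for Faster Convergence Rates*, cited below as [R], unifies a range of momentum methods through a four-parameter system called GM²-ODE. Its main theorems give linear convergence of this system and of its Semi-Implicit Euler (SIE) discretization. They cover only unconstrained minimization, and their best discrete factor is $1-1/\sqrt\kappa$.

For minimization, the best possible rate is already known. The Triple Momentum (TM) method attains $(1-1/\sqrt\kappa)^2$ (Van Scoy et al., 2018), and no deterministic first-order method does better in all dimensions (Drori & Taylor, 2022). We show that this optimal factor remains attainable when an arbitrary monotone force $T$ is added. Our starting point is the model

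$$\begin{cases}\dot X_t=-m(\nabla f(X_t)+R_t)-n(X_t-V_t),\\ \dot V_t=-p(\nabla f(X_t)+R_t)-q(V_t-X_t),\\ R_t\in T\big(V_t+\frac{m}{np+mq}\dot V_t\big),\end{cases}\tag{M-ODE}$$

which is GM²-ODE when $T=0$.

We first extend the continuous and discrete theorems of [R] to this model (Sections 3 and 4.1). Our main result, Theorem 4.2, attains the factor $(1-1/\sqrt\kappa)^2$ for every maximal monotone $T$. Theorem 4.3 sharpens it to the exact minimax bound at every horizon. Section 5 compares these results with earlier ones and explains why the usual proximal step is insufficient.

**Problem template and notation.** We seek $x^*\in\mathbb R^d$ such that

$$0\in\nabla f(x^*)+T(x^*),\qquad T=A+B.\tag{1}$$

The function $f$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$. The operator $A$ is maximal monotone and is accessed through its resolvents $(I+tA)^{-1}$. The operator $B:\mathbb R^d\to\mathbb R^d$ is monotone and $M$-Lipschitz, and is evaluated explicitly. If resolvents of $T$ are available, we may take $A=T$ and $B=0$.

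Problem (1) has a unique solution. We write $\kappa=L/\mu$, $\theta=1/\kappa$ and $r^*=-\nabla f(x^*)\in T(x^*)$. A hat denotes the deviation from equilibrium: $\hat x=x-x^*$ for points, and $\hat r=r-r^*$ for operator values and their estimates.

**The scheme of [R].** We absorb the factor $\sqrt s$ of [R] into $m,n,p,q$. The scheme then reads

$$\begin{aligned}x_{k+1}-x_k&=-m\nabla f(x_k)-n(x_{k+1}-v_k),\\ v_{k+1}-v_k&=-p\nabla f(x_{k+1})-q(v_k-x_{k+1}).\end{aligned}\tag{2}$$

By [R, Theorem 4.1], it satisfies $f(x_k)-\min f=O((1-q)^k)$ for positive parameters with

$$n=q<1,\qquad q/p\le\mu,\qquad np\le m\le1/L.\tag{3}$$

## 2 RELATED WORK

Su et al. (2016) modeled Nesterov's method (NAG) by an ODE, and Shi et al. (2021) added the gradient correction that distinguishes it from the heavy-ball method. The model of [R], developed further by Maskan et al. (2025), collects many such equations in one family.

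Van Scoy et al. (2018) introduced TM. Taylor & Drori (2023) found its finite-horizon counterpart, the Information-Theoretic Exact Method (ITEM), whose guarantee equals the lower bound of Drori & Taylor (2022). We use the coefficients of both methods. The shifted function gap in (5) also comes from their analyses. Chen & Xu (2025) develop this shift from the ODE viewpoint.

For fixed parameters and $T=0$, sharper bounds than that of [R] appear in Gannot (2022) and Dobson et al. (2023). Pokutta & Stellato (2026) determined the exact asymptotic rate of NAG, and Pasechnyuk-Vilensky & Takáč (2026) treated general stationary methods.

The closest results concern nonsmooth minimization. Li et al. (2025) construct projected methods that retain unconstrained rate bounds. Upadhyaya et al. (2026) obtain the TM and ITEM guarantees for $T=\partial g$, with $g$ convex, using exact proximal steps.

For operators without a potential, accelerated complexity bounds of optimal order are known for variational inequalities (Chen et al., 2017) and for bilinear games (Kovalev et al., 2022; Thekumparampil et al., 2022). Lan & Ouyang (2021) save gradients by taking several operator steps per gradient, an idea we also use. Chen & Wei (2023) add a linear skew-symmetric term to the $V$-equation of an accelerated flow, as in (M-ODE) with $m=0$. We know of no result in this setting that attains the optimal factor.

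Our operator step combines classical tools: the coordinates of Minty (1962), relaxation as in Eckstein & Bertsekas (1992), the forward-backward pair of Tseng (2000), and a relative error test in the spirit of Solodov & Svaiter (1999). The new ingredient is a Lyapunov function that joins them to TM without loss.

## 3 CONTINUOUS-TIME ANALYSIS

### 3.1 CONSTRUCTION OF THE LYAPUNOV FUNCTION

The gap $f(x)-f(x^*)$ can be negative in (1). We therefore put $\nu=q/p$ and use

$$h(x)=f(x)-f(x^*)-\langle\nabla f(x^*),\hat x\rangle-\frac\nu2\|\hat x\|^2.$$

For $\nu\le\mu$, this function is convex and nonnegative, and it vanishes at $x^*$. For all $x$ and $r$,

$$\nabla f(x)+r=\nabla h(x)+\hat r+\nu\hat x.\tag{4}$$

### 3.2 CONVERGENCE RATE

**Theorem 3.1** (Continuous Convergence). *Let $m\ge0$, $n,p,q>0$ and $q/p\le\mu$. Put $c=\min\{n+mq/p,\,2q\}$. Every locally absolutely continuous solution $(X,V)$ of (M-ODE) satisfies*

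$$\varepsilon(t)\le e^{-ct}\varepsilon(0),\qquad \varepsilon(t)=h(X_t)+\frac n{2p}\|V_t-x^*\|^2.$$

*Moreover, $\|X_t-x^*\|^2=O(e^{-ct})$. If $m>0$, there is a unique global solution from every initial state.*

The proof is in Appendix B.1. For $T=0$, it follows that $f(X_t)-\min f=O(e^{-ct})$. Since $c\ge q$ whenever $n\ge q$, this includes the rate of [R, Theorem 3.2].

## 4 DISCRETE-TIME ANALYSIS

For $m\le1/L$ and $\nu\le\mu$, define

$$\ell=\frac1m-\nu,\qquad D(x)=\ell\,h(x)-\frac12\|\nabla h(x)\|^2.\tag{5}$$

Lemma A.1 shows that $D\ge0$.

### 4.1 GENERAL DISCRETE CONVERGENCE RESULT

With $\omega=\frac{m(1+n)}{np+mq}$, we discretize (M-ODE) as

$$\begin{cases}x_{k+1}-x_k=-m(\nabla f(x_k)+r_k)-n(x_{k+1}-v_k),\\ v_{k+1}-v_k=-p(\nabla f(x_{k+1})+r_{k+1})-q(v_k-x_{k+1}),\\ r_{k+1}\in T(w_{k+1}),\qquad w_{k+1}=v_k+\omega(v_{k+1}-v_k).\end{cases}\tag{6}$$

An iteration requires one gradient and one resolvent, because

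$$w_{k+1}=(I+\omega pT)^{-1}\big(v_k-\omega p\nabla f(x_{k+1})-\omega q(v_k-x_{k+1})\big).$$

**Theorem 4.1** (General Parameters). *Let $m,n,p,q>0$ satisfy*

$$q<1,\qquad q/p\le\mu,\qquad m\le1/L,\qquad np\le m(1+n-q).$$

*Put $\beta=\frac{1-mq/p}{1+n}$ and $\varrho=\max\{\beta,(1-q)^2\}$. From any initial state, (6) satisfies $\varepsilon(k)\le\varrho^k\varepsilon(0)$, where*

$$\varepsilon(k)=D(x_k)+\frac{n\ell}{2p(1-q)(1+n)}\|\hat v_k\|^2+\frac12\|\hat r_k\|^2.$$

*Furthermore, $\|x_k-x^*\|^2=O(\varrho^k)$.*

See Appendix B.2 for the proof.

**Remark 4.1.1** (Comparison with [R, Theorem 4.1]). For $n=q$, these hypotheses are exactly (3). They give $mq/p\ge q^2$, hence $\varrho\le1-q$, with strict inequality if $np<m$. Taking $T=0$ and $r_0=0$, and using $f(x)-\min f\le\frac L2\|\hat x\|^2$, recovers the rate of [R].

### 4.2 THE OPTIMAL CONVERGENCE RATE

The TM coefficients have $np\approx2m$ for large $\kappa$, so Theorem 4.1 does not cover them. To reach them, we let $r_k$ be a running estimate of $r^*$ and measure the error by

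$$\begin{aligned}Q^p_\alpha(v,r)&=\alpha\|\hat v/p+\hat r\|^2+(1-\alpha)\|\hat v/p-\hat r\|^2\\&=\|\hat v/p\|^2+(4\alpha-2)\langle\hat v/p,\hat r\rangle+\|\hat r\|^2.\end{aligned}$$

A TM step with $r$ frozen contracts $D+Q^p_\alpha$ at the optimal rate, but raises the weight $\alpha$. The following procedure uses monotonicity to lower the weight again without increasing the error.

**The operator step $\mathcal S^p_{\alpha\to\alpha'}(v,r)$.** Let $0<\alpha'<\alpha\le1$, with $\alpha<1$ if $M>0$. If $M=0$, put $J=1$. Otherwise put

$$J=\left\lceil\frac{\log\Omega}{\log\Theta}\right\rceil,\qquad \Omega=\frac{\alpha(1-\alpha')}{\alpha'(1-\alpha)},\qquad \Theta=1+\frac{4(1+pM)}{5p^2M^2}.$$

Choose $\alpha=\alpha_0>\dots>\alpha_J=\alpha'$, with the odds $\alpha_j/(1-\alpha_j)$ in geometric progression if $J>1$. Let $t=p/(1+2pM)$. For $j=1,\dots,J$, compute

$$w=(I+tA)^{-1}(v+tr-tB(v)),\qquad a=r+\frac{v-w}t+B(w)-B(v).\tag{7}$$

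Then set $\Delta_\pm=(w-v)/p\pm(a-r)$, and update $(v,r)$ through its coordinates $\xi_\pm=v/p\pm r$:

$$\xi_+\leftarrow\xi_+-\frac{\alpha_{j-1}-\alpha_j}{\alpha_j}\Delta_+,\qquad \xi_-\leftarrow\xi_-+\frac{\alpha_{j-1}-\alpha_j}{1-\alpha_j}\Delta_-.\tag{8}$$

The output is the final pair $(v,r)$. Each substep uses one resolvent of $A$, two values of $B$, and no gradient of $f$.

**The algorithm.** Take the TM coefficients

$$m=\frac1L,\qquad q=\frac1{\sqrt\kappa},\qquad p=\frac1{\sqrt{\mu L}},\qquad n=\frac{2q}{1-q},\tag{9}$$

and put $\rho=1-q$, $\tau=1/(1+n)$, $\alpha=1-\rho^2/4$ and $\alpha'=(2-\rho)/4$. Iterate

$$\begin{cases}x_{k+1}=\tau\big(x_k-m(\nabla f(x_k)+r_k)\big)+(1-\tau)v_k,\\ \tilde v_{k+1}=v_k-p(\nabla f(x_{k+1})+r_k)-q(v_k-x_{k+1}),\\ (v_{k+1},r_{k+1})=\mathcal S^p_{\alpha\to\alpha'}(\tilde v_{k+1},r_k).\end{cases}\tag{10}$$

**Theorem 4.2** (Optimal Rate). *For every instance of (1) and every initial state, the function $\varepsilon(k)=D(x_k)+Q^p_{\alpha'}(v_k,r_k)$ satisfies*

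$$\varepsilon(k+1)\le\big(1-1/\sqrt\kappa\big)^2\,\varepsilon(k),$$

*and $\|x_k-x^*\|^2=O(\rho^{2k})$. If $v_0=x_0$ and $r_0=-\nabla f(x_0)$, then*

$$\|v_k-x^*\|^2\le3\kappa\big(1-1/\sqrt\kappa\big)^{2k}\|x_0-x^*\|^2.\tag{11}$$

*Each iteration uses one new gradient. For $\kappa\ge4$, it uses at most $5(1+M/\sqrt{\mu L})$ substeps, and just one if $M\le\sqrt{\mu L}/5$.*

The proof is in Appendix B.3.

**Remark 4.2.1** (Inexact Resolvents). By Lemma A.2, the convergence bounds remain valid if the operator step is a single update (8) using any pair with $a\in T(w)$ and $\|\Delta_+\|\le\frac\rho{2+\rho}\|\Delta_-\|$. An exact resolvent gives $\Delta_+=0$. Thus a relative error approaching $1/3$ is allowed with no loss in the factor.

**Corollary 4.2.1** (Bilinear Games). *Consider*

$$\min_{y\in\mathcal Y}\max_{z\in\mathcal Z}\ f_1(y)+\langle Ky,z\rangle-f_2(z),$$

*where $\mathcal Y,\mathcal Z$ are nonempty closed convex sets, and $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth. Suppose $\kappa=\max_iL_i/\mu_i\ge4$. Then (11) holds in the variable $x=(\sqrt{\mu_1}y,\sqrt{\mu_2}z)$. If $\|K\|\le\sqrt{\kappa\mu_1\mu_2}/5$, an iteration uses one gradient of each $f_i$, one projection onto each set, and two products with each of $K$ and $K^\top$.*

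Indeed, in this variable $f=f_1+f_2$ has $\mu=1$ and $L=\kappa$. The operator $A$ is a normal cone, and $B$ is skew-symmetric with $M=\|K\|/\sqrt{\mu_1\mu_2}$.

### 4.3 THE EXACT BOUND AT EVERY HORIZON

Define the ITEM sequence by $c_0=0$ and

$$c_{k+1}=\frac{(1+\theta)c_k+2+2\sqrt{(1+c_k)(1+\theta c_k)}}{(1-\theta)^2}.\tag{12}$$

We use the following lower bound of Drori & Taylor (2022), in the form given by Taylor & Drori (2023).

> Suppose a deterministic method makes $N$ evaluations of $(f,\nabla f)$ and guarantees $\|x_{\rm out}-x^*\|^2\le C\|x_0-x^*\|^2$ for minimizing every $\mu$-strongly convex, $L$-smooth function in every dimension. Then $C\ge1/(1+\theta c_N)$.

Fix $N\ge1$ and $\delta\in[0,1]$, with $\delta>0$ if $M>0$. For $0\le k<N$, let

$$\rho_k=\sqrt{\frac{c_k}{c_{k+1}}},\qquad \tau_k=\frac{\rho_k^2}{1-\theta},\qquad q_k=\frac{2\theta}{1+\theta-\rho_k^2},\qquad p_k=\frac{q_k}\mu,$$

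and set $\rho_N=0$. Start from $v_0=x_0$ and $r_0=-\nabla f(x_0)$. Run iteration $k$ of (10) with $m=1/L$, these coefficients, and

$$\alpha'=\frac{2-\rho_{k+1}}4,\qquad \alpha=\begin{cases}1-\delta(1-\theta)^2/16,&k=0,\\ 1-\rho_k^2/4,&k\ge1.\end{cases}$$

Since $x_1=x_0$, the method uses $N$ gradients in total.

**Theorem 4.3** (Exact Minimax Bound). *For every instance of (1),*

$$\|v_N-x^*\|^2\le\frac{1+\delta}{1+\theta c_N}\,\|x_0-x^*\|^2.$$

*If $B=0$, one may take $\delta=0$, and the method uses $N$ resolvents. No deterministic method with $N$ evaluations of $(f,\nabla f)$ has a smaller dimension-independent guarantee, however often it accesses $T$.*

*If $M>0$ and $\kappa\ge4$, the total number of substeps is $O\big((1+M/\sqrt{\mu L})(N+\log(1/\delta))\big)$, with an absolute constant.*

The proof is in Appendix B.4.

## 5 DISCUSSION AND COMPARISON

### 5.1 CONVERGENCE RATES

Table 1: Convergence factors per gradient for the squared error.

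| Result | Operator $T$ | Factor |
|---|---|---|
| [R, Theorem 4.1], best parameters | $0$ | $1-1/\sqrt\kappa$ |
| Van Scoy et al. (2018) | $0$ | $(1-1/\sqrt\kappa)^2$ |
| Upadhyaya et al. (2026) | $\partial g$, exact proximal steps | $(1-1/\sqrt\kappa)^2$ |
| Chen & Wei (2023) | linear skew-symmetric, implicit | $(1+1/\sqrt\kappa)^{-1}$ |
| Theorem 4.2 | any $A+B$ in (1), with $B$ explicit | $(1-1/\sqrt\kappa)^2$ |

For $T=0$ and for exact proximal minimization, our optimal bounds equal the known ones. The advance is that the same bounds hold without a potential and with explicit or inexact operator steps.

**The limit of Theorem 4.1.** Its last hypothesis is equivalent to $(1-\beta)p\le m$. Hence

$$(1-\varrho)(1-\sqrt\varrho)\le(1-\beta)q\le1/\kappa.$$

That theorem therefore certifies at best $1-\sqrt{2/\kappa}+O(1/\kappa)$. The relaxed step supplies the remaining factor $\sqrt2$ in the exponent.

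### 5.2 RECOVERY OF ALGORITHMS AND THE ROLE OF RELAXATION

For $T=0$ and $r_0=0$, scheme (6) becomes (2), and scheme (10) becomes TM. For $T=0$ and $\delta=0$, the method of Section 4.3 becomes ITEM.

When $B=0$, the last two lines of (10) simplify to

$$\begin{aligned}y_{k+1}&=v_k-p\nabla f(x_{k+1})-q(v_k-x_{k+1}),\\ r_{k+1}&=(1-\lambda)r_k+\frac\lambda p\big(y_{k+1}-(I+pA)^{-1}y_{k+1}\big),\\ v_{k+1}&=y_{k+1}-pr_{k+1},\end{aligned}\tag{13}$$

where $\lambda=1-\rho^2/(2+\rho)$. This value tends to $2/3$ as $\kappa\to\infty$. The usual proximal step corresponds to $\lambda=1$, and the next result shows that it can fail.

**Proposition 5.1** (Relaxation Is Necessary). *Fix $\lambda\in(2/3,1]$. For all sufficiently large $\kappa$, there are a $\mu$-strongly convex, $L$-smooth function on $\mathbb R^2$ and a skew-symmetric matrix $A$ for which the first line of (10), combined with (13) and the coefficients (9), has a nonconstant periodic orbit.*

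The proof, in Appendix B.5, uses the roots-of-unity cycles of Goujaud et al. (2025).

## 6 CONCLUSION AND FUTURE DIRECTIONS

We extended the convergence theorems of [R] to monotone inclusions and improved their best discrete factor to its square. Adding a maximal monotone operator leaves the minimax distance guarantee after $N$ gradients exactly unchanged.

Several questions remain. We have not optimized the constant in the number of evaluations of $B$, and Theorem 4.1 is not tight for every fixed parameter choice. Our analysis also requires exact gradients and known values of $\mu$ and $L$.

## A AUXILIARY RESULTS

**Lemma A.1** (Gradient Step). *Let $0<m\le1/L$, $0<\nu\le\mu$ and $\tau\in[0,1]$. Put $\beta=\tau m\ell$ and $\eta=(1-\tau)\ell$. For any $x,v,r$, let*

$$x_+=\tau\big(x-m(\nabla f(x)+r)\big)+(1-\tau)v,\qquad u=\nabla h(x_+).$$

*Then $0\le D(x)\le\ell^2\|\hat x\|^2/4$, and*

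$$\ell\hat x_+=\beta\big(\ell\hat x-\nabla h(x)-\hat r\big)+\eta\hat v,\tag{14}$$

$$D(x_+)-\beta D(x)\le\langle u,\eta\hat v-\beta\hat r-u\rangle.\tag{15}$$

*Suppose also that $p>0$, $q=p\nu$ and $\eta p=2(1-q)$. Put $\tilde v=v-p(\nabla f(x_+)+r)-q(v-x_+)$ and $z=(1-q)\hat v/p$. Then*

$$D(x_+)+Q^p_{1-\beta/4}(\tilde v,r)\le\beta D(x)+\|z\|^2-\beta\langle z,\hat r\rangle+\beta\|\hat r\|^2.\tag{16}$$

*Proof.* The function $h$ is convex and $\ell$-smooth, so it satisfies the standard inequality

$$h(y')\ge h(y)+\langle\nabla h(y),y'-y\rangle+\frac1{2\ell}\|\nabla h(y')-\nabla h(y)\|^2.$$

With $Y(y)=\ell\hat y-\nabla h(y)$, this rearranges to

$$D(y)-D(y')\le\langle\nabla h(y),Y(y)-Y(y')\rangle.\tag{17}$$

The functions $D$, $Y$ and $\nabla h$ vanish at $x^*$. Taking $y=x^*$ gives $D\ge0$. Taking $y'=x^*$ gives

$$D(y)\le\ell\langle\nabla h(y),\hat y\rangle-\|\nabla h(y)\|^2\le\ell^2\|\hat y\|^2/4.$$

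By (4), $\hat x-m(\nabla f(x)+r)=m(Y(x)-\hat r)$, which proves (14).

Note that $0\le\beta<1$. Add (17) for the pairs $(x_+,x)$ and $(x_+,x^*)$, with weights $\beta$ and $1-\beta$. This gives $D(x_+)-\beta D(x)\le\langle u,Y(x_+)-\beta Y(x)\rangle$, which is (15) by (14).

For (16), put $\tilde z=(\tilde v-x^*)/p$. By (4), $\tilde z=z-u-\hat r$. Therefore

$$Q^p_{1-\beta/4}(\tilde v,r)=\|\tilde z+\hat r\|^2-\beta\langle\tilde z,\hat r\rangle=\|z-u\|^2-\beta\langle z-u-\hat r,\hat r\rangle.$$

Add this to (15). Since $\eta\hat v=2z$, all terms containing $u$ cancel, leaving (16). ∎

**Lemma A.2** (Operator Step). *Let $0<\alpha'<\alpha\le1$ and $a\in T(w)$. One update (8) from weight $\alpha$ to weight $\alpha'$ produces $(v',r')$ with*

$$Q^p_{\alpha'}(v',r')\le Q^p_\alpha(v,r)+(\alpha-\alpha')\Big[\frac\alpha{\alpha'}\|\Delta_+\|^2-\frac{1-\alpha}{1-\alpha'}\|\Delta_-\|^2\Big].\tag{18}$$

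*The full operator step satisfies*

$$Q^p_{\alpha'}\big(\mathcal S^p_{\alpha\to\alpha'}(v,r)\big)\le Q^p_\alpha(v,r).$$

*If $M>0$, then $J\le1+(1+5pM/4)\log\Omega$.*

*Proof.* Put $\gamma=\alpha-\alpha'$ and $\hat\xi_\pm=\hat v/p\pm\hat r$. Expanding the squares gives

$$\alpha'\Big\|\hat\xi_+-\frac\gamma{\alpha'}\Delta_+\Big\|^2+\gamma\|\hat\xi_++\Delta_+\|^2=\alpha\|\hat\xi_+\|^2+\frac{\gamma\alpha}{\alpha'}\|\Delta_+\|^2,$$

$$(1-\alpha')\Big\|\hat\xi_-+\frac\gamma{1-\alpha'}\Delta_-\Big\|^2-\gamma\|\hat\xi_-+\Delta_-\|^2=(1-\alpha)\|\hat\xi_-\|^2-\frac{\gamma(1-\alpha)}{1-\alpha'}\|\Delta_-\|^2.$$

Monotonicity of $T$ gives

$$\|\hat\xi_++\Delta_+\|^2-\|\hat\xi_-+\Delta_-\|^2=\frac4p\langle w-x^*,a-r^*\rangle\ge0.$$

Adding the two identities now proves (18).

The pair (7) satisfies $a\in T(w)$ by the definition of the resolvent. Put $\chi=pM$, $e=(v-w)/p$ and $e'=B(v)-B(w)$. Then $\|e'\|\le\chi\|e\|$, $\langle e,e'\rangle\ge0$ and $a-r=(1+2\chi)e-e'$. Consequently,

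$$\|\Delta_+\|^2=\|2\chi e-e'\|^2\le5\chi^2\|e\|^2,$$

$$\|\Delta_-\|^2-\|\Delta_+\|^2=4\langle e,a-r\rangle\ge4(1+\chi)\|e\|^2.$$

If $M=0$, then $\Delta_+=0$. Otherwise $\|\Delta_-\|^2\ge\Theta\|\Delta_+\|^2$, while consecutive odds have ratio $\Omega^{1/J}\le\Theta$. In both cases the bracket in (18) is nonpositive at every substep. Chaining the substeps proves the second claim.

Finally, $\log\Theta\ge\log(1+\frac4{5\chi})\ge\frac4{4+5\chi}$, which gives the bound on $J$. ∎

## B PROOFS

### B.1 PROOF OF THEOREM 3.1

Put $b=n+m\nu$ and $\sigma=\nabla h(X)+\hat R$. By (4), the equations become

$$\dot X+b\hat X=n\hat V-m\sigma,\qquad \dot V=-q\hat V-p\sigma.$$

The point $W=V+\frac m{pb}\dot V$ satisfies $b\hat W=n\hat V-m\sigma$. Since $R\in T(W)$, we have $\langle\hat R,\hat W\rangle\ge0$. Convexity of $h$ then gives, almost everywhere,

$$\frac d{dt}h(X)+bh(X)\le\langle\nabla h(X),b\hat W\rangle\le\langle\sigma,b\hat W\rangle\le n\langle\sigma,\hat V\rangle.$$

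On the other hand,

$$\frac d{dt}\frac n{2p}\|\hat V\|^2=-2q\,\frac n{2p}\|\hat V\|^2-n\langle\sigma,\hat V\rangle.$$

Thus $\dot\varepsilon\le-c\varepsilon$, and Grönwall's lemma gives the first claim.

The variable $U=\hat X-\frac mp\hat V$ obeys $\dot U=-bU+b(1-m/p)\hat V$. Since $\hat V=O(e^{-ct/2})$ and $b>c/2$, both $U$ and $\hat X$ are $O(e^{-ct/2})$.

If $m>0$, the inclusion is equivalent to

$$W=\big(I+\tfrac mbT\big)^{-1}P,\qquad R=\tfrac bm(P-W),\qquad P=\frac{nV+m\nu X-m\nabla f(X)}b.$$

Resolvents are nonexpansive, so the system is a globally Lipschitz ODE. ∎

### B.2 PROOF OF THEOREM 4.1

Apply Lemma A.1 with $\tau=1/(1+n)$. Its $\beta$ is the one in the theorem, and

$$\eta=\frac{n\ell}{1+n}=\frac1{\omega p}-\nu.$$

The hypothesis $np\le m(1+n-q)$ says that $\omega\ge1$. Hence $\eta p\le1-q$.

Put $\sigma=\nabla h(x_{k+1})+\hat r_{k+1}$ and $e=\hat r_{k+1}-\beta\hat r_k$. By (4) and (6),

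$$\hat v_{k+1}=(1-q)\hat v_k-p\sigma,\qquad \hat w_{k+1}=\omega p(\eta\hat v_k-\sigma).\tag{19}$$

Monotonicity gives $\langle\hat r_{k+1},\eta\hat v_k-\sigma\rangle\ge0$. Hence (15) implies

$$\begin{aligned}D(x_{k+1})-\beta D(x_k)&\le\langle\sigma-\hat r_{k+1},\eta\hat v_k-\sigma+e\rangle\\&\le\eta\langle\sigma,\hat v_k\rangle-\|\sigma\|^2+\langle\sigma,e\rangle-\langle\hat r_{k+1},e\rangle\\&\le\eta\langle\sigma,\hat v_k\rangle-\tfrac12\|\sigma\|^2-\tfrac12\|\hat r_{k+1}\|^2+\tfrac{\beta^2}2\|\hat r_k\|^2.\end{aligned}$$

The last line uses $2\langle\sigma,e\rangle\le\|\sigma\|^2+\|e\|^2$ and $2\langle\hat r_{k+1},e\rangle=\|\hat r_{k+1}\|^2+\|e\|^2-\beta^2\|\hat r_k\|^2$.

With $C=\eta/(2p(1-q))$, equation (19) also gives

$$C\|\hat v_{k+1}\|^2=(1-q)^2C\|\hat v_k\|^2-\eta\langle\sigma,\hat v_k\rangle+Cp^2\|\sigma\|^2.$$

Since $Cp^2\le1/2$, adding the last two displays yields $\varepsilon(k+1)\le\var\varrho\varepsilon(k)$.

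It follows that $\hat v_k$ and $\hat r_k$ are $O(\varrho^{k/2})$. By (19), so is $\nabla h(x_k)$. Equation (14) now gives $\hat x_{k+1}=\beta\hat x_k+O(\varrho^{k/2})$. As $\beta<\sqrt\varrho$, we obtain $\hat x_k=O(\varrho^{k/2})$. ∎

### B.3 PROOF OF THEOREM 4.2

The coefficients (9) give $\nu=\mu$, $\beta=\rho^2$ and $\eta p=2\rho$. Thus (16) applies with $z=\rho\hat v_k/p$. Since $4\alpha'-2=-\rho$, its right-hand side is $\rho^2\varepsilon(k)$. Combining it with Lemma A.2 gives

$$\varepsilon(k+1)\le D(x_{k+1})+Q^p_\alpha(\tilde v_{k+1},r_k)\le\rho^2\varepsilon(k).$$

Both quadratic forms are positive definite. Hence $\hat v_k$, $\hat r_k$ and $\tilde v_k-x^*$ are $O(\rho^k)$. By (4) and the second line of (10), so is $\nabla h(x_k)$. Equation (14), with $\beta=\rho^2<\rho$, gives $\hat x_k=O(\rho^k)$.

For the stated initialization, $\|\hat r_0\|\le L\|\hat x_0\|$. Using the bound on $D$ from Lemma A.1,

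$$\varepsilon(0)\le L^2\big(\tfrac14+\theta+\rho\sqrt\theta+1\big)\|\hat x_0\|^2\le\tfrac94L^2\|\hat x_0\|^2,$$

because $\theta+\rho\sqrt\theta=\sqrt\theta$. Completing the square in $\hat r_k$ gives

$$\varepsilon(k)\ge(1-\rho^2/4)\|\hat v_k/p\|^2\ge\tfrac34\mu L\|\hat v_k\|^2.$$

These estimates prove (11).

Finally, $\Omega=((2+\rho)/\rho)^2$, which together with (18) also proves Remark 4.2.1. If $\kappa\ge4$, then $\Omega\le25$, and Lemma A.2 gives $J\le5(1+pM)$. If in addition $0<pM\le1/5$, then $\Theta\ge25$, so $J=1$. ∎

### B.4 PROOF OF THEOREM 4.3

**The coefficients.** Removing the square root in (12) gives

$$(1-\theta)^2c_{k+1}^2-2(1+\theta)c_kc_{k+1}+c_k^2=4c_{k+1}.$$

Equation (12) also shows that $(1-\theta)c_{k+1}>c_k$. Hence $\tau_k\in[0,1)$, and

$$\begin{aligned}(1+\theta)c_{k+1}-c_k&=2\sqrt{c_{k+1}(1+\theta c_{k+1})},\\ (1-\theta)c_{k+1}-c_k&=2\sqrt{c_{k+1}(1+\theta c_k)}.\end{aligned}$$

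It follows that

$$q_k=\theta\sqrt{\frac{c_{k+1}}{1+\theta c_{k+1}}},\qquad (1-q_k)^2=\frac{1+\theta c_k}{1+\theta c_{k+1}},\qquad \frac{1-q_k}{p_k}=\frac{\rho_k}{p_{k-1}},\tag{20}$$

where the last identity holds for $1\le k<N$.

In Lemma A.1 we have $\beta=\rho_k^2$ and $\eta=L(1-\theta-\rho_k^2)$. Thus $\eta p_k=2(1-q_k)$, and (16) applies at every iteration. For $1\le k\le N$, define

$$\varepsilon(k)=D(x_k)+Q^{p_{k-1}}_{(2-\rho_k)/4}(v_k,r_k).$$

**The first iteration.** Here $\beta=0$, $p_0=2/(L+\mu)$ and $\tilde v_1=x_0$. Inequality (16) gives

$$D(x_1)+Q_1^{p_0}(x_0,r_0)\le\frac{(1-q_0)^2}{p_0^2}\|\hat x_0\|^2=\frac{\ell^2}4\|\hat x_0\|^2.$$

We have $\|\hat x_0/p_0-\hat r_0\|\le2L\|\hat x_0\|$. Replacing the weight $1$ by $1-\delta(1-\theta)^2/16$ therefore adds at most $\delta\ell^2\|\hat x_0\|^2/4$. Lemma A.2 yields

$$p_0^2\varepsilon(1)\le(1+\delta)(1-q_0)^2\|\hat x_0\|^2.$$

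**The remaining iterations.** For $1\le k<N$, the vector $z$ in (16) equals $\rho_k\hat v_k/p_{k-1}$ by (20). The right-hand side of (16) is thus $\rho_k^2\varepsilon(k)$. By Lemma A.2 and (20),

$$p_k^2\varepsilon(k+1)\le(1-q_k)^2p_{k-1}^2\varepsilon(k).$$

Since $\rho_N=0$, the final quadratic form has no cross term. Consequently,

$$\|\hat v_N\|^2\le p_{N-1}^2\varepsilon(N)\le(1+\delta)\prod_{k=0}^{N-1}(1-q_k)^2\|\hat x_0\|^2=\frac{1+\delta}{1+\theta c_N}\|\hat x_0\|^2.$$

Optimality follows from the lower bound stated in Section 4.3, because the class contains $T=0$, whose oracle reveals nothing about $f$.

**The number of substeps.** For $B=0$, each iteration has $J=1$. Suppose now that $M>0$ and $\kappa\ge4$. For $k\ge1$ we have $c_k\ge4$, so (12) gives

$$c_{k+1}\le\frac{(4+\theta)c_k}{(1-\theta)^2}\le8c_k.$$

Thus $\Omega\le12/\rho_k^2\le96$ at these iterations, while $\Omega\le96/\delta$ at $k=0$. By (20), $p_k\le1/\sqrt{\mu L}$. Summing the bound on $J$ from Lemma A.2 finishes the proof. ∎

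### B.5 PROOF OF PROPOSITION 5.1

We use Theorem 4 of Taylor et al. (2017). Finite data $(x_j,g_j,f_j)$ are the points, gradients and values of a $\mu$-strongly convex, $1$-smooth function if and only if, for all $j,k$,

$$f_k\ge f_j+\langle g_j,x_k-x_j\rangle+\tfrac12\|g_k-g_j\|^2+\frac\mu{2(1-\mu)}\|x_k-x_j-g_k+g_j\|^2.\tag{21}$$

Normalize $L=1$, so that $\mu=q^2$ and $p=1/q$. Identify $\mathbb R^2$ with $\mathbb C$, and let $A$ be multiplication by $i/p$. For an integer $P\ge3$, put $\phi=2\pi/P$ and $s=1-e^{-i\phi}$. Put also $b=(1-\lambda)/\lambda\in[0,1/2)$.

We seek an orbit of the form

$$(x_k,\nabla f(x_k),v_k/p,r_k)=e^{ik\phi}(1,G,Z,R).$$

The iteration is then equivalent to the linear system

$$\begin{aligned}(1+n)e^{i\phi}&=1-G-R+npZ,\\ Z&=(1-q)e^{-i\phi}Z+q^2-G-R,\\ (1+bs)R&=\tfrac i{1+i}(Z+R).\end{aligned}$$

Its coefficients extend continuously to $q=0$, where $n=0$ and $np=2$. For small $\phi$, the limiting system has the unique solution

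$$Z=\frac s{(1-s)(2+s)},\qquad R=\frac{iZ}{1+b(1+i)s},\qquad G=-sZ-R.$$

Substituting $s=i\phi+\phi^2/2+O(\phi^3)$ gives

$$\operatorname{Re}G=\frac\phi2+O(\phi^2),\qquad \operatorname{Im}G=-\frac{b\phi^2}2+O(\phi^3).$$

Assign the same function value to all $P$ points. At $\mu=0$, inequality (21) for two points separated by an angle $\psi\in\{\phi,\dots,(P-1)\phi\}$ reads

$$\operatorname{Im}G\,\sin\psi\le(\operatorname{Re}G-|G|^2)(1-\cos\psi).$$

All these inequalities are strict if

$$|\operatorname{Im}G|\cot(\phi/2)<\operatorname{Re}G-|G|^2.$$

The two sides are $b\phi+O(\phi^2)$ and $\phi/2+O(\phi^2)$. Since $b<1/2$, the condition holds for large $P$.

Fix such a $P$. The linear system is invertible at $q=0$, so its solution depends continuously on $q$ near $0$. The finitely many strict inequalities (21) therefore persist for all sufficiently small $q>0$. The interpolation theorem supplies the required function, and the orbit has period $P$. ∎
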